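# The terminal step size of a gradient algorithm with energy and momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** The AGEM algorithm of Liu and Tian rescales a base step size $\eta$ by the ratio of an energy variable to $\sqrt{f+c}$. This paper asks which step size the algorithm ends up using. Let $\min f=0$, and let the gradient flow from the starting point tend to a nondegenerate global minimizer. For small $\eta$, uniformly in the shift $c$, the terminal step size follows the law $\eta+\eta^2S_c/\sqrt c$, with an explicit coefficient $S_c$, until it meets zero or a ceiling that does not shrink with $\eta$. For momentum $0<\beta<\sqrt2-1$, we show that the ceiling is generically $2K/\lambda-\eta/K^2+O(\eta^2)$, where $K=(1+\beta)/(1-\beta)$ and $\lambda$ is the largest Hessian eigenvalue. Thus AGEM can reach the edge of stability from an arbitrarily small base step. Its convergence rate is then set by the largest eigenvalue instead of the smallest. This description of the ceiling fails for $\beta=2/3$.

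## 1. Introduction

We consider the problem
$$\min_{\theta\in\mathbb R^n}f(\theta),$$
where $f$ is smooth and possibly nonconvex. Given a shift $c$, put $F=\sqrt{f+c}$. The AGEM algorithm of Liu and Tian [13] starts from $v_{-1}=0$ and $r_0=F(\theta_0)$, and iterates
$$
\begin{aligned}
v_k&=\beta v_{k-1}+(1-\beta)\nabla F(\theta_k),\\
r_{k+1}&=\frac{r_k}{1+2\eta|v_k|^2},\\
\theta_{k+1}&=\theta_k-2\eta r_{k+1}v_k .
\end{aligned}\tag{1.1}
$$
Here $\eta>0$ and $\beta\in[0,1)$. The case $\beta=0$ is AEGD [12]. Only $f+c$ enters the scheme, so we normalize $\min f=0$ and take $c>0$.

Eliminating $v_k$ turns (1.1) into a heavy ball iteration,
$$
\theta_{k+1}=\theta_k+\beta\frac{r_{k+1}}{r_k}(\theta_k-\theta_{k-1})-(1-\beta)\alpha_k\nabla f(\theta_k),
\qquad \alpha_k=\frac{\eta r_{k+1}}{F(\theta_k)}. \tag{1.2}
$$
We call $\alpha^*=\lim_k\alpha_k$ the *terminal step size*. It governs the asymptotic convergence rate. Finding it amounts to finding the limiting energy $r^*=\lim_k r_k$, on which the rates in [12, 13] depend.

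The energy is designed to approximate $F(\theta_k)$, and experiments suggest that $c$ matters little [12, 13]. One therefore expects $\alpha^*\approx\eta$ for small $\eta$. We show that this fails for small shifts, and we find what replaces it. Small shifts arise naturally for the interpolating losses discussed in [13], whose minimum is known to be zero.

**Contributions.** Suppose that the gradient flow $\Theta(t)$ from the starting point tends to a nondegenerate global minimizer $\theta^*$. Let $\mu$ and $\lambda$ be the smallest and largest eigenvalues of $\nabla^2f(\theta^*)$, and set
$$
K=\frac{1+\beta}{1-\beta},\qquad
S_c=K\int_0^\infty\big(F|\nabla F|^4\big)(\Theta(t))\,dt-\frac{1}{2K}\big(F|\nabla F|^2\big)(\Theta(0)). \tag{1.3}
$$

1. For every $\beta$, as $\eta\to0$ and uniformly in $c\in(0,1]$,
$$\alpha^*=\Big(\eta+\frac{\eta^2(S_c+o(1))}{\sqrt c}\Big)_+$$
as long as this value stays below an explicit level $\Gamma/\lambda\ge2/\lambda$. Beyond that level, $\alpha^*\ge(\Gamma-o(1))/\lambda$ (Theorem 5.1).

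2. Let $0<\beta<\sqrt2-1$, $S_0>0$ and $c\ll\eta^4$. For almost every initial state near the standard one,
$$\alpha^*=\frac{2K}{\lambda}-\frac{\eta}{K^2}+O(\eta^2).$$
Here $2K/\lambda$ is the stability limit of (1.2). The convergence factor is $1-\eta\lambda/K^2+O(\eta^2)$, in place of the usual $1-\eta\mu+O(\eta^2)$ (Theorem 6.1).

3. Some restriction on $\beta$ is necessary in the second result. For $\beta=2/3$ it fails already for $f(\theta)=\theta^2/2$ (Theorem 7.1).

The mechanism is as follows. During the descent, a gap of size $\eta S_c$ opens between $r_k$ and $F(\theta_k)$. If the gap is positive, energy remains when $F$ is nearly exhausted, and $\alpha_k$ grows until the iterates oscillate. The oscillation then consumes energy until stability is restored. The main work is to determine how much it consumes.

### 1.1. Related works

**The limiting energy.** Positive lower bounds on $r^*$ are proved in [12, Lemma 3.7], [13, Section 3], [11, Lemma 2.2] and [4, Lemma 3.3]. For the square root energy with standard initialization, they require $\eta=O(c)$. Feng and Liu [4] also bound the gap $F(\theta_k)-r_k$ from above and study the effective step size for large $c$. Zhang, Zhang and Lin [16] bound the gap for a related momentum scheme started near a minimizer. These estimates do not identify $r^*$, and they do not reach the range $c=O(\eta^2)$ in which $\alpha^*$ departs from $\eta$.

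For the ODE limit of AGEM, an identity in [13, Section 5] shows that momentum creates a positive gap. It is the precursor of the integral in (1.3). The negative term in (1.3) and the ceiling are effects of discrete time. The factor $K$ also appears in the modified equation for heavy ball [7].

**Edge of stability.** The term is due to Cohen et al. [2]. Arora, Li and Panigrahi [1] showed that constant-step gradient descent on $\sqrt f$ oscillates along the top eigenvector. The growth of the effective step of normalized methods to the stability limit is studied in [6, 8]. Damian, Nichani and Lee [3] describe such oscillations by two variables, an amplitude and a distance to the edge. We use a similar reduction, with the energy supplying the feedback.

**Stability of heavy ball.** Lemma 4.1 applies the multiplier method of Zames and Falb [15], introduced to optimization in [10]. We claim no novelty for that method. Cycles of heavy ball inside its range of linear stability are known from [5, 10]. In Section 7 we show that AGEM can be captured by one.

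Section 2 fixes the setting. Section 3 follows the energy along a run, and Section 4 studies a rescaled scheme near the minimizer. Sections 5–7 prove the three results, and Section 8 lists what remains open.

## 2. The effective step size

**Assumption 2.1.**

1. $f\in C^3(\mathbb R^n)$ and $f\ge0$.
2. The solution of $\dot\Theta=-\nabla f(\Theta)$, $\Theta(0)=\bar\theta$, converges to a point $\theta^*\ne\bar\theta$ with $f(\theta^*)=0$ and $H=\nabla^2f(\theta^*)$ positive definite.

An initial state $(\theta_0,v_{-1},r_0)$ is *admissible* if it lies within distance $\eta^2$ of the standard state $(\bar\theta,0,F(\bar\theta))$. Throughout, $f$, $\bar\theta$ and $\beta$ are fixed. Constants, and smallness conditions on $\eta$, are uniform in $c\in(0,1]$ and in the admissible state. We write
$$F_k=F(\theta_k),\quad g_k=\nabla F(\theta_k),\quad h_k=2\eta r_{k+1},\quad b=\frac{\beta}{1-\beta},$$
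$$D_k=F_{k+1}-F_k-g_k\cdot(\theta_{k+1}-\theta_k).$$
The scheme gives
$$r_k-r_{k+1}=h_k|v_k|^2,\qquad g_k=v_k+b(v_k-v_{k-1}). \tag{2.1}$$

Fix a closed ball $U$ about $\theta^*$ on which $\frac\mu2I\le\nabla^2f\le2\lambda I$. Fix also a closed ball $\mathcal K$ whose interior contains $U$ and the curve $\Theta$. A nonnegative $C^2$ function satisfies $|\nabla f|^2\le Cf$ on compact sets. Hence, for some $C_0\ge1$,
$$|\nabla F|\le C_0,\qquad\|\nabla^2F\|\le C/F\qquad\text{near }\mathcal K. \tag{2.2}$$
While the iterates stay in $\mathcal K$, we have $|v_k|\le C_0$ and steps of length $O(\eta)$. There is therefore $f_U>0$ such that, for small $\eta$,
$$\theta_k\in U,\ f(\theta_k)\le f_U\quad\Longrightarrow\quad\theta_{k+1}\in U. \tag{2.3}$$

Section 3 shows that the iterates eventually remain in $U$. If $r^*>0$, then (2.1) gives $v_k\to0$ and $g_k\to0$, so $\theta_k\to\theta^*$. If $r^*=0$, then $\alpha_k\to0$. In both cases
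$$\alpha^*=\eta r^*/\sqrt c. \tag{2.4}$$

The linearization of (1.2) at $\theta^*$, with step $\alpha>0$ and along an eigenvalue $\lambda_i$ of $H$, has characteristic polynomial
$$z^2-\big(1+\beta-(1-\beta)\alpha\lambda_i\big)z+\beta. \tag{2.5}$$
Both roots lie in the open unit disc if $\alpha\lambda_i<2K$. One root is less than $-1$ if $\alpha\lambda_i>2K$.

### 2.1. The sign of $S_c$

Along the gradient flow, $\dot F=-2F|\nabla F|^2$. Thus
$$\int_T^\infty F|\nabla F|^4\,dt\le\tfrac12C_0^2\sqrt{f(\Theta(T))}, \tag{2.6}$$
and $S_c$ is continuous on $0\le c\le1$. It increases with $\beta$ and is positive for $\beta$ near $1$.

Little momentum may suffice. Let $f$ be quadratic and $c=0$, and put $\bar F=F(\bar\theta)$. Let $\gamma^2$ be the fraction of $f(\bar\theta)$ carried outside the top eigenspace. Along the flow,
$$\tfrac\lambda2\big(1-\gamma^2\bar F^2/F^2\big)\le|\nabla F|^2\le\tfrac\lambda2 .$$
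Using $F\in[\gamma\bar F,\bar F]$ as the integration variable in (1.3), we get
$$S_0\ge\tfrac14\lambda\bar F\big(K(1-\gamma)^2-K^{-1}\big).$$
The quadratic test problem of [12, Section 5.1] has $\gamma^2=1/101$. There $S_0>0$ already for $\beta=0.1$.

## 3. Behavior of the energy

Fix $\delta\in(0,1]$, and put $\bar S=1+\max_c|S_c|$ and $M=8\bar S/\delta$. Let $m$ be the first index with $r_m>MF_m$, with $m=\infty$ if there is none. We first compute the gap $E_k=r_k-F_k$ up to this time.

**Lemma 3.1.** *For small $\eta$ there is $N<m$ such that*
$$\theta_k\in U,\qquad|E_k-\eta S_c|\le\delta\eta\qquad(N\le k\le m).$$

*Proof.* **Step 1: A rough bound.** We work with $k<m$, for as long as the iterates stay in $\mathcal K$. The step from $\theta_k$ has length at most $2M\eta F_k|v_k|$, so $F\ge F_k/2$ along it. By (2.2),
$$|g_{k+1}-g_k|\le C\eta|v_k|,\qquad|D_k|\le C\eta h_k|v_k|^2 .$$
The lag $d_k=g_k-v_k$ satisfies $d_k=\beta(d_{k-1}+g_k-g_{k-1})$. Hence
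$$d_k=\beta^{k+1}(g_0-v_{-1})+\sum_{j<k}\beta^{k-j}(g_{j+1}-g_j). \tag{3.1}$$
Moreover, (2.1) gives
$$E_{k+1}-E_k=h_kv_k\cdot d_k-D_k. \tag{3.2}$$
Since $h_k$ is nonincreasing, $2h_k|v_k||v_j|\le h_k|v_k|^2+h_j|v_j|^2$ for $j<k$. Summing (3.2) therefore yields
$$|E_k-E_j|\le C\eta\,(\beta^{j+1}+\eta+r_j-r_k)\qquad(j\le k\le m). \tag{3.3}$$
In particular, $E_k=O(\eta)$.

**Step 2: A finite time interval.** Fix $T$, and put $N=\lfloor T/\eta\rfloor$ and $t_k=k\eta$. Step 1 gives
$$\theta_{k+1}-\theta_k=-\eta\nabla f(\theta_k)+O(\eta^2+\eta\beta^k).$$
By Gronwall's inequality, $\theta_k=\Theta(t_k)+O(\eta)$ for $k\le\min(N,m)$. Near $\Theta([0,T])$, the function $F$ is bounded away from zero and bounded in $C^3$, uniformly in $c$. So the iterates stay in $\mathcal K$ on this interval, and $m>N$.

Write $g(t)=\nabla F(\Theta(t))$. Taylor expansion and (3.1) give
$$d_k=\beta^{k+1}g(0)+b\eta\dot g(t_k)+O\big(\eta^2+\eta(k+1)\beta^k\big),$$
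$$D_k=-\eta^2(Fg\cdot\dot g)(t_k)+O(\eta^3+\eta^2\beta^k).$$
Insert these in (3.2) and use $2b+1=K$. We find
$$E_{k+1}-E_k=2\eta\beta^{k+1}(1-\beta^{k+1})(F|g|^2)(0)+K\eta^2(Fg\cdot\dot g)(t_k)+O\big(\eta^3+\eta^2(k+1)\beta^k\big).$$
Now $2\sum_{j\ge1}\beta^j(1-\beta^j)=\frac12(K-K^{-1})$. Summing over $k<N$ and integrating by parts,
$$\frac{E_N}{\eta}=K\int_0^TF|g|^4dt-\frac{(F|g|^2)(0)}{2K}+\frac K2(F|g|^2)(T)+O(\eta).$$
By (2.6) and $F|g|^2\le C|\nabla f|$, this is within $\delta/2$ of $S_c$ if $T$ is large and then $\eta$ is small.

**Step 3: The remaining time.** Take $T$ so large that $\Theta(T)$ is interior to $U$ and $f(\Theta(T))<f_U$. For $N\le k\le m$,
$$F_k=r_k-E_k\le F_N+O(\eta).$$
So (2.3) keeps the iterates in $U$. Also
$$r_N-r_k\le F_N-\sqrt c+O(\eta)\le\sqrt{f(\theta_N)}+O(\eta).$$
The constant in (3.3) does not depend on $T$. Enlarging $T$ thus gives $|E_k-E_N|\le\delta\eta/2$. ∎

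After time $m$, the energy hardly changes until $\alpha_k$ is of order one. From then on, $\alpha_k$ cannot become small again.

**Lemma 3.2.** *There is $B$, independent of $\delta$, with the following property for small $\eta$. If $m<\infty$, then $\theta_k\in U$ for all $k\ge m$, and there is $\ell\in[m,\infty]$ such that*
$$\sqrt c+\eta(S_c-2\delta)\le r_k\le\eta(S_c+2\delta)\qquad(m\le k\le\ell), \tag{3.4}$$
$$F_k\le B\eta r_k\qquad(k\ge\ell). \tag{3.5}$$

*Proof.* We use the function $Q_k=F_k+b\eta r_k|v_{k-1}|^2$ from [13]. By (2.1) and $2v_k\cdot(v_k-v_{k-1})\ge|v_k|^2-|v_{k-1}|^2$,
$$Q_{k+1}-Q_k\le-(r_k-r_{k+1})+D_k .$$
In $U$, concavity of the square root gives $D_k\le\lambda|\theta_{k+1}-\theta_k|^2/(2F_k)$. Hence
$$Q_{k+1}-Q_k\le-\Big(1-\frac{\lambda\eta r_k}{F_k}\Big)(r_k-r_{k+1}).$$
Put $B_0=2\lambda+bC_0^2$ and $B=2B_0+(2+b)C_0^2$. There are two cases.

(i) If $Q_k\ge B_0\eta r_k$, then $F_k\ge2\lambda\eta r_k$, and so $Q_{k+1}-Q_k\le-\frac12(r_k-r_{k+1})$. If also $Q_k\le r_k/2$, this implies $Q_{k+1}/r_{k+1}\le Q_k/r_k$.

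(ii) If $Q_k<B_0\eta r_k$, then $Q_{k+1}\le F_k+(2+b)C_0^2\eta r_{k+1}\le B\eta r_{k+1}$.

For small $\eta$ we have $Q_m\le2r_m/M$ and $B\eta\le\frac12$. Lemma 3.1 gives $r_m\le2E_m\le2\bar S\eta$. By induction, using (2.3), we obtain $F_k\le Q_k\le r_k/2$ and $\theta_k\in U$ for all $k\ge m$.

Let $\ell\ge m$ be the first index in case (ii). The two cases together give (3.5). For $m\le k\le\ell$, case (i) gives $r_m-r_k\le2Q_m\le\delta\eta$. Since $r_m=F_m+E_m$ and $\sqrt c\le F_m\le\delta\eta/4$, Lemma 3.1 yields (3.4). ∎

## 4. The rescaled scheme

Set
$$y_k=\sqrt{\frac{\lambda}{2c}}\,(\theta_k-\theta^*),\qquad p_k=\sqrt{\frac2\lambda}\,v_k,\qquad s_k=\frac{\lambda\eta r_k}{\sqrt c},\qquad X_k=(y_k,y_{k-1}).$$
Then $s_k$ decreases to $s^*=\lambda\alpha^*$. With $F(\theta)=\sqrt c\,\Phi_c(y)$, the scheme becomes
$$p_k=\beta p_{k-1}+(1-\beta)\nabla\Phi_c(y_k),\qquad s_{k+1}=\frac{s_k}{1+\eta\lambda|p_k|^2},\qquad y_{k+1}=y_k-s_{k+1}p_k. \tag{4.1}$$
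On bounded sets, $\nabla\Phi_c(y)=\nabla\Phi(y)+O(\sqrt c\,|y|^2)$, where
$$\Phi(y)=\sqrt{1+y\cdot\hat Hy},\qquad\hat H=H/\lambda .$$
This function is even and strictly convex, and $\nabla^2\Phi\le I$.

Suppose that $k\ge\ell$ and $s_k\le4K$. Then (3.4) and (3.5) give
$$\sqrt c=O(\eta^2),\qquad s_k\ge\lambda/B,\qquad|X_k|\le C.$$
Also $|p_k|\le C|X_k|$. Eliminating $p_k$, we obtain
$$
\begin{aligned}
y_{k+1}&=(1+\beta)y_k-\beta y_{k-1}-(1-\beta)s_k\nabla\Phi(y_k)+O(\eta|X_k|^3+\eta^2|X_k|^2),\\
s_{k+1}&=s_k+O(\eta|X_k|^2).
\end{aligned}\tag{4.2}
$$
The limit as $\eta\to0$ is heavy ball with a constant step:
$$y_{k+1}=(1+\beta)y_k-\beta y_{k-1}-(1-\beta)s\nabla\Phi(y_k). \tag{4.3}$$
Define
$$\Gamma=\begin{cases}2K,&\beta\le\sqrt2-1,\\ \big(\sqrt{1+\beta}+\sqrt{2\beta}\big)^2,&\beta>\sqrt2-1.\end{cases}$$
In the second case $\Gamma\le2(1+3\beta)\le2K$. Thus $2\le\Gamma\le2K$ for every $\beta$.

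**Lemma 4.1.** *Let $0<s<\Gamma$, or let $s=2K$ and $\beta<\sqrt2-1$. Then every bounded solution of (4.3) satisfies $\liminf_k|X_k|=0$.*

*Proof.* Put $G_k=\nabla\Phi(y_k)$, $e_k=y_k-G_k$ and $\Psi_k=\Phi(y_k)-\frac12|G_k|^2$. A convex function with $1$-Lipschitz gradient satisfies [14, Theorem 2.1.5]
$$\Phi(y')\ge\Phi(y)+\nabla\Phi(y)\cdot(y'-y)+\tfrac12|\nabla\Phi(y')-\nabla\Phi(y)|^2 .$$
Taking $y=y_k$ and $y'=\pm y_j$, and using evenness, we get
$$G_k\cdot(e_k\mp e_j)\ge\Psi_k-\Psi_j. \tag{4.4}$$

Let $\langle\cdot\rangle$ denote the limit of averages over $k$, taken along a subsequence on which all the correlations $\langle y_k\cdot y_{k+j}\rangle$ exist. By Herglotz's theorem, these equal $\int_0^\pi\cos(j\varphi)\,d\nu$ for a finite positive measure $\nu$.

Put $z=e^{i\varphi}$, $t=1-\cos\varphi$ and $d=-Kt+i\sin\varphi$. By (4.3), the sequences $G$ and $e$ are finite linear filters of $y$, with symbols $-d/s$ and $1+d/s$. Averaging (4.4) gives
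$$\int\operatorname{Re}\big[\mathcal M\,(s\bar d+|d|^2)\big]\,d\nu\le0$$
for $\mathcal M=1-z^{-1}$ and for $\mathcal M=1+z$, hence also for their mean. We may therefore take $\mathcal M=\rho+i\sin\varphi$ with $\rho=t$ or $\rho=1$. The inequality then reads
$$\int tP(t)\,d\nu\le0,\qquad P(t)=s(2-t-K\rho)+\rho(K^2t+2-t). \tag{4.5}$$

If $\beta\le\sqrt2-1$, then $K(K-2)\le1$, and we take $\rho=1$. Now $P$ is affine, with $P(0)=2-s(K-2)$ and $P(2)=K(2K-s)$. Under our hypotheses both values are nonnegative and at least one is positive.

If $\beta>\sqrt2-1$, we take $\rho=t$. Then
$$P(t)=(K^2-1)t^2-\big((K+1)s-2\big)t+2s .$$
This expression is affine in $s$. At $s=0$ it is positive for $t>0$, and at $s=\Gamma$ its discriminant vanishes.

In both cases $P>0$ on $(0,2)$. By (4.5), $\nu$ is supported in $\{0,\pi\}$, so $\langle|y_{k+2}-y_k|^2\rangle=0$. Some limit point of $X_k$ therefore generates a solution $y,y',y,y',\dots$ of (4.3). It satisfies
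$$K(y-y')=s\nabla\Phi(y)=-s\nabla\Phi(y').$$
Since $\nabla\Phi$ is odd and injective, $y'=-y$ and $2Ky=s\nabla\Phi(y)$. But $|\nabla\Phi(y)|<|y|$ for $y\ne0$. Hence $y=0$. ∎

**Lemma 4.2.** *Let $I$ be a compact set of values of $s$ covered by Lemma 4.1, and let $\kappa\in(0,1]$. There are $\sigma\in(0,\kappa]$ and $N_0$ with the following property for small $\eta$. If $j\ge\ell$ and $\operatorname{dist}(s_j,I)\le2K\sigma$, then $|X_k|^2\le\kappa$ for some $k\in[j,j+N_0]$.*

*Proof.* Otherwise, take counterexamples with $\eta,\sigma\to0$ and $N_0\to\infty$. Along a subsequence, $(X_j,s_j)$ converges. By (4.2), the shifted runs converge to a bounded solution of (4.3) with $s\in I$ and $|X_k|^2\ge\kappa$ for all $k$. This contradicts Lemma 4.1. ∎

## 5. The terminal step size

**Theorem 5.1.** *Let Assumption 2.1 hold, and let $\beta\in[0,1)$ and $\delta>0$. There is $\eta_0>0$ such that the following hold for all $\eta<\eta_0$ and all $c\in(0,1]$.*

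*(1) For every admissible initial state,*
$$\min\Big\{\eta+\frac{\eta^2(S_c-\delta)}{\sqrt c},\ \frac{\Gamma-\delta}{\lambda}\Big\}\le\alpha^*\le\Big(\eta+\frac{\eta^2(S_c+\delta)}{\sqrt c}\Big)_+ . \tag{5.1}$$
*If $\alpha^*>0$, then $\theta_k\to\theta^*$.*

*(2) If $\beta>0$, then $\alpha^*\le2K/\lambda$ for Lebesgue almost every admissible state.*

*Proof.* (1) It suffices to prove (5.1) with $3\delta$ in place of $\delta$, for $\delta\le1$. By Section 3 the iterates eventually stay in $U$. This gives (2.4) and the convergence claim.

Suppose first that $m=\infty$. Lemma 3.1 gives $r^*\ge\sqrt c+\eta(S_c-\delta)$. If $r^*>0$, then $F_k\to\sqrt c$, and the lemma also gives $r^*\le\sqrt c+\eta(S_c+\delta)$. Both bounds follow.

Now let $m<\infty$. The upper bound follows from (3.4). So does the lower bound if $\ell=\infty$, and it is immediate if $s^*\ge\Gamma-\delta$. In the remaining case, let $j\ge\ell$ be the first index with $s_j\le\Gamma-\delta$. Then
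$$s_j\in I=[\lambda/B,\Gamma-\delta],\qquad s_j\ge\min\{s_\ell,\Gamma-\delta-C\eta\}.$$

By (2.5), the linearization of (4.3) at zero has spectral radius below one for $s\in I$. By compactness, there are uniformly equivalent norms in which these linear maps contract by a common factor. The map (4.2) therefore contracts as well, provided $|X_k|$ and $s_j-s_k$ are small enough.

Lemma 4.2 brings $X_k$ into this neighborhood within a bounded number of steps. Since
$$s_j-s_k\le C\eta\sum_{j\le i<k}|X_i|^2,$$
induction shows that $X_k$ then decays geometrically and that $s_j-s_k=O(\eta)$ for all $k\ge j$. Hence
$$s^*\ge(1-C\eta)\min\{s_\ell,\Gamma-\delta\}.$$
Together with (3.4), this proves the lower bound.

(2) We use [9, Theorem 2]. For a $C^1$ self-map with everywhere invertible derivative, the points whose orbits converge to a fixed point with an eigenvalue of modulus greater than one form a null set.

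For $\beta>0$, each of the three updates in (1.1) is a diffeomorphism of $\mathbb R^{2n}\times(0,\infty)$. A run with $\alpha^*>2K/\lambda$ converges to the fixed point $(\theta^*,0,r^*)$. By (2.5), that point has an eigenvalue below $-1$. ∎

**Remark 5.2.** For fixed $c$, the theorem gives $r^*=\sqrt c+\eta S_c+o(\eta)$. If $\sqrt c=\chi\eta^2$ with $\chi$ fixed, and $0<\beta\le\sqrt2-1$, then generically
$$\alpha^*\longrightarrow\min\{(S_0)_+/\chi,\ 2K/\lambda\}\qquad(\eta\to0).$$
When $S_0>0$, every stable heavy ball step size can thus be produced from a vanishing base step by the choice of shift alone. For every $\beta>0$ with $S_0>0$, and $c\ll\eta^4$, the product $\lambda\alpha^*$ generically lies in $[\Gamma-o(1),2K]$.

## 6. Convergence at the edge of stability

When $\alpha^*$ is close to $2K/\lambda$, the convergence rate depends on the next term in its expansion.

**Theorem 6.1.** *Let Assumption 2.1 hold, with $\beta<\sqrt2-1$ and $S_0>0$. Fix $0<\chi<\lambda S_0/(2K)$. For small $\eta$, for $0<\sqrt c\le\chi\eta^2$, and for every admissible state with $\alpha^*\le2K/\lambda$,*
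$$\alpha^*=\frac{2K}{\lambda}-\frac{\eta}{K^2}+O(\eta^2). \tag{6.1}$$
*Moreover, the upper and lower limits of $|\theta_k-\theta^*|^{1/k}$ are both*
$$1-\frac{\eta\lambda}{K^2}+O(\eta^2). \tag{6.2}$$
*If $\beta>0$, these conclusions hold for almost every admissible state.*

The proof has three steps. We bring the run close to the minimizer while it is still slightly beyond the edge. We then reduce it to two scalar recursions. Finally, we find a linear combination of the two scalars that relaxes to zero.

*Proof.* Write $s_k=2K(1+u_k)$, so that $u^*=\lim u_k\le0$. Put $\varepsilon=\eta\lambda/K^2$.

**Step 1: Entry.** Choose $\delta$ with $\lambda(S_0-3\delta)/\chi>2K$. If $m$ or $\ell$ were infinite, Section 3 would give $s^*>2K$. So both are finite, and (3.4) bounds $u_\ell$ below by a positive constant.

Let $\kappa$ be a small constant, less than this lower bound. The constants denoted by $C$ in the rest of the proof do not depend on $\kappa$. Apply Lemma 4.2 with $I=\{2K\}$, at the first index after $\ell$ with $u_k\le\sigma$. We reach an index at which
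$$|X_k|^2\le\kappa,\qquad\tfrac34\sigma\le u_k\le\sigma .$$
Theorem 5.1 gives $u^*\ge-\sigma$ for small $\eta$. Hence $|u_k|\le\sigma\le\kappa$ from now on.

**Step 2: Reduction.** Let $\Pi$ be the orthogonal projection onto the top eigenspace of $H$. Set
$$\zeta_k=\frac{\Pi(y_k+\beta y_{k-1})}{1-\beta},\qquad Y_k=X_k-(\zeta_k,-\zeta_k).$$
At $s=2K$, the linearization of (4.3) has roots $-1$ and $-\beta$ on that eigenspace, and all its other roots lie inside the unit disc. The vector $Y_k$ is the component of $X_k$ in the stable subspace. Choose a norm there in which the linearization contracts by a factor $q\in(0,1)$. Put
$$W_k=|u_k|+\max\{|\zeta_k|,\|Y_k\|\}^2+\eta,\qquad1+w_k=\frac{1+u_k}{\Phi(y_k)}.$$
Then $w_k=O(W_k)$, and
$$(1-\beta)s_k\nabla\Phi(y_k)=2(1+\beta)(1+w_k)\hat Hy_k .$$
So (4.2) gives
$$
\begin{aligned}
\zeta_{k+1}&=-(1+2Kw_k)\zeta_k+O(W_k\|Y_k\|+W_k^2|X_k|),\\
\|Y_{k+1}\|&\le q\|Y_k\|+CW_k|X_k|.
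\end{aligned}\tag{6.3}
$$

While $\|Y_k\|>|\zeta_k|$, the state decays geometrically and $u_k$ loses only $O(\eta)$ in total. This cannot last forever, because $u^*\le0$. We therefore reach an index $j$ with
$$\|Y_j\|\le|\zeta_j|,\qquad W_j\le C\kappa,\qquad u_j\ge\sigma/2 .$$
Here $\zeta_j\ne0$, since otherwise the run would be stationary.

Put $Z_k=|\zeta_k|^2$ and $\tau_k=\|Y_k\|/|\zeta_k|$. We work with $k\ge j$ for as long as $W_k\le\sqrt\kappa$. By (6.3) and induction,
$$\tau_{k+1}\le q\tau_k+CW_k\le1,\qquad|W_{k+1}-W_k|\le CW_k^2 .$$
For small $\kappa$ we have $W_{k+1}\ge\frac{1+q}2W_k$, and consequently
$$\tau_k\le q^{k-j}+CW_k. \tag{6.4}$$

Let $R_k=W_k(W_k+\tau_k)$. Expanding $\Phi$, and using $p_k=(y_k-y_{k+1})/s_{k+1}$, we find
$$w_k=u_k-\tfrac12Z_k+O(R_k),\qquad|p_k|^2=K^{-2}Z_k\big(1+O(W_k+\tau_k)\big).$$
Substitution in (6.3) and (4.1) yields
$$
\begin{aligned}
Z_{k+1}-Z_k&=Z_k\big[4K(u_k-\tfrac12Z_k)+O(R_k)\big],\\
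u_{k+1}-u_k&=-Z_k\big[\varepsilon+O(R_k)\big].
\end{aligned}\tag{6.5}
$$
We also have $0\le u_k-u_{k+1}\le C\eta Z_k$.

**Step 3: Relaxation.** Define
$$\omega_k=u_k-\frac{Z_k}2+\frac{\varepsilon}{2K}.$$
By (6.5),
$$\omega_{k+1}=(1-2KZ_k)\omega_k+O(Z_kR_k).$$
The definitions give $|\omega_k|\le CW_k$ and $W_k\le C(|\omega_k|+|u_k|+\eta)$. Using (6.4) and absorbing the term $\omega_k^2$, we obtain
$$|\omega_{k+1}|\le(1-KZ_k)|\omega_k|+CZ_k(u_k^2+\eta^2)+C\kappa q^{k-j}.$$

Put $J_k=u_k^2+C_1\eta^2$. Since $|u_{k+1}-u_k|\le C\eta Z_k$, a large $C_1$ ensures $J_{k+1}\ge(1-\frac K2Z_k)J_k$. For large $C_2$, the quantity $V_k=|\omega_k|-C_2J_k$ then satisfies
$$V_{k+1}\le(1-KZ_k)V_k+C\kappa q^{k-j}.$$
Now $V_j\le C\kappa$, and $1-KZ_k\ge\sqrt q$ for small $\kappa$. Iterating,
$$|\omega_k|\le C(u_k^2+\eta^2)+C\kappa\prod_{j\le i<k}(1-KZ_i). \tag{6.6}$$
This implies $W_k\le C\kappa<\sqrt\kappa$. Hence all the estimates hold for every $k\ge j$.

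The variable $u_k$ falls by at least $\sigma/2$ after time $j$, so $\sum_{k\ge j}Z_k\ge\sigma/(C\eta)$. Also $Z_k\to0$, because $r^*>0$. Letting $k\to\infty$ in (6.6),
$$\Big|u^*+\frac{\varepsilon}{2K}\Big|\le C\big((u^*)^2+\eta^2\big)+e^{-\sigma/(C\eta)}.$$
As $|u^*|\le\kappa$, this gives first $u^*=O(\eta)$ and then $u^*=-\varepsilon/(2K)+O(\eta^2)$. That is (6.1).

For large $k$, both $W_k$ and $\tau_k$ are $O(\eta)$. Thus $|y_k|$ is comparable to $|\zeta_k|$, and (6.3) gives
$$|\zeta_{k+1}|/|\zeta_k|=1+2Ku^*+O(\eta^2).$$
This proves (6.2). The last assertion follows from Theorem 5.1(2). ∎

**Remark 6.2** (Comparison with a fixed shift). For fixed $c$, the largest root of (2.5) at the limit is $1-\eta\mu+O(\eta^2)$. The small shift therefore multiplies the leading decay exponent by $\lambda/(K^2\mu)$, where $K^2<6$. For the test problem in Section 2.1 with $\beta=0.1$, this factor is about $67$. The comparison is asymptotic in $k$ and concerns the same small $\eta$. It does not claim an advantage over a well-tuned step size.

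## 7. Large momentum

For larger $\beta$, an oscillation of period four can persist below the edge and continue to consume energy.

**Theorem 7.1.** *Let $f(\theta)=\theta^2/2$, $\bar\theta=1$ and $\beta=2/3$, so that $S_0>0$ and $2K/\lambda=10$. There are $\chi<S_0/10$ and arbitrarily small $\eta$ such that, with $\sqrt c=\chi\eta^2$,*
$$\alpha^*<625/64<10$$
*for the standard initial state and all states in a neighborhood of it.*

*Proof.* Here $K=5$ and $\Phi_c(y)=\Phi(y)=\sqrt{1+y^2}$. Section 2.1 gives $S_0>0$.

**Step 1: A branch of attracting cycles.** Put $\psi(y)=5y-s\Phi'(y)$. The sequence $(a_1,a_2,-a_1,-a_2)$ is a cycle of (4.3) exactly when
$$\psi(a_1)=a_2,\qquad\psi(a_2)=-a_1. \tag{7.1}$$
For $s\ge625/64$, write $s=5(1+a^2)^{3/2}$ with $a\ge3/4$. Then $\psi'>0$ on $(a,\infty)$ and $\psi(a)=-5a^3$. Furthermore, $5a^3>a$ and
$$\psi(5a^3)\ge25a^3-5(1+a^2)^{3/2}>a .$$
The last inequality holds at $a=3/4$, and division by $a^3$ shows that it persists for larger $a$.

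Thus $\psi+\psi^{-1}$, with the inverse taken on $[a,\infty)$, is negative at $a$ and increases to infinity. Its unique zero $a_2$ gives a solution of (7.1) with $a_1,a_2>a$, depending continuously on $s$.

Over half a period, the Jacobian has determinant $\beta^2$ and trace $t_1t_2-2\beta$, where
$$t_i=(1-\beta)\psi'(a_i)\in(0,1+\beta).$$
The trace has modulus less than $1+\beta^2$, so the cycle is attracting. As $s\to\infty$, (7.1) gives $(a_1,a_2)/s\to(3/13,2/13)$.

**Step 2: Part of the basin.** Put $x_k=y_k/s$, and use the coordinates
$$(\xi_k,\xi_k')=(x_k-2p_{k-1},\,2p_{k-1}).$$
Then (4.3) reads
$$\xi_{k+1}=\xi_k-\Phi'(sx_k),\qquad\xi'_{k+1}=\tfrac23\big(\xi'_k+\Phi'(sx_k)\big),\qquad x_k=\xi_k+\xi_k'.$$
Its Jacobian is
$$\begin{pmatrix}1-e&-e\\ \frac23e&\frac23(1+e)\end{pmatrix},\qquad e=s\Phi''(sx)>0 .$$
This matrix has Euclidean norm $1-e+O(e^2)$. On $|x|\ge1/100$, we have $e\to0$ uniformly as $s\to\infty$. For large $s$, the discs of radius $1/10$ about the cycle points lie in this region, and hence in the basin of the cycle. One of the centers tends to $(1,-10/13)$.

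Start from $x_k=-1/40$ and $p_{k-1}=1$, and let $s\to\infty$. The next three states tend to
$$\big(-\tfrac{41}{40},\tfrac23\big),\qquad\big(-\tfrac1{40},-\tfrac29\big),\qquad\big(\tfrac{39}{40},-\tfrac{22}{27}\big).$$
The last is within $0.06$ of $(1,-10/13)$. We may therefore fix $\bar s\ge20$ such that, for $s=\bar s$, the basin contains every state with
$$x_k=-1/40,\qquad1-1/\bar s\le p_{k-1}\le1. \tag{7.2}$$

**Step 3: AGEM reaches this set.** Take $\chi=S_0/\bar s$ and the standard initial state. Put $x_k=y_k/\bar s$, and let $k_1$ be the first index with $x_{k_1}<1/4$. For $k\le k_1$,
$$(1-\beta^k)\Phi'(\bar s/4)\le p_{k-1}\le1 .$$

Apply Section 3 with a small $\delta$. Up to time $m$, each step has length $O(\eta F_k)$, and
$$F_k\ge r_k/(2M)\ge\eta S_0/(4M)\gg\sqrt c .$$
Hence $m<\infty$, since otherwise $r^*>0$ and $F_k\to\sqrt c$. The same estimates give $k_1>m$.

For $m\le k<k_1-1$, we have $\Phi'\ge1/2$ along the step. So
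$$r_k-r_{k+1}=v_k(\theta_k-\theta_{k+1})\le2(F_k-F_{k+1}).$$
The energy loses at most $2F_m\le\delta\eta$ on this interval. By (3.4), $x_k$ falls by nearly one at each step, so $k_1$ is finite. Since $\delta$ is arbitrary, $s_{k_1}\to\bar s$ as $\eta\to0$. Also $k_1\to\infty$, so $p_{k_1-1}\ge1-1/\bar s$ for small $\eta$.

It follows that $p_{k_1}\ge0.3$ and $x_{k_1+1}<-1/40$. Thus the first index $k_2$ with $x_{k_2}<-1/40$ is $k_1$ or $k_1+1$. Each $x_k$ is continuous in $\eta$, while $k_2\to\infty$ as $\eta\to0$. So $k_2$ is discontinuous at arbitrarily small values of $\eta$. At such a value, $x_k=-1/40$ for some $k<k_2$, necessarily $k=k_1$. This gives (7.2).

**Step 4: Following the cycle.** For these $\eta$, the run enters any prescribed neighborhood of the cycle within a bounded number of further steps. By compactness there are $\rho>0$ and $N_1\in4\mathbb N$ with the following property, uniformly for $s\in[625/64,\bar s+1]$. Within distance $\rho$ of a cycle point, $N_1$ steps of (4.3) at least halve the distance to that point. We take $\rho$ so small that these neighborhoods stay away from the origin.

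Over $N_1$ steps, (4.1) differs from (4.3) by $O(\eta)$, and the cycle moves by $o(1)$. So the run is within $\rho$ of the cycle after every $N_1$ steps, as long as $s_k\ge625/64$. If this bound held forever, then $r^*>0$ would force $y_k\to0$, a contradiction. Hence $s_k<625/64$ for some $k$. This is an open condition on the initial state. ∎

## 8. Discussion

We have determined the step size that AGEM eventually uses near a nondegenerate global minimizer, up to an explicit level, for every momentum parameter. The shift is immaterial to leading order when $c\gg\eta^2$. For smaller shifts, it determines the terminal step size together with the coefficient $S_c$. When $S_0>0$, $c\ll\eta^4$ and $0<\beta<\sqrt2-1$, the algorithm generically settles just below the stability limit, at a distance proportional to $\eta$.

Three questions remain open.

1. We do not know the exact range of $\beta$ for which (6.1) holds. For $\beta>\sqrt2-1$, we locate the ceiling only between $\Gamma/\lambda$ and $2K/\lambda$.
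2. The null set in Theorem 5.1(2) lies in the full state space. It can contain standard states, for example for a quadratic started orthogonally to its top eigenspace. We have not proved that the standard state avoids it for almost every $\bar\theta$.
3. Our proofs use nondegeneracy. Manifolds of minimizers would require further arguments.
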